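\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetAlFnt{\small}
\usepackage[colorlinks]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Zero}{\mathrm{Zero}}
\newcommand{\Explore}{\mathsf{explore}}
\newcommand{\demo}{\hfill$\lhd$}

\begin{document}
\title{The Price of Choosing Resets in One-Clock Timed Automata without Constraint Solving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Choosing Resets in One-Clock Timed Automata}
\institute{}
\maketitle

\begin{abstract}
Xu, An and Zhan learn deterministic one-clock timed automata by letting an SMT solver choose the clock resets. As a side effect, their algorithm returns an automaton with the least possible number $k$ of locations. We ask how many locations are lost when the resets have to be chosen in polynomial time instead, and show that a polynomial loss is necessary and sufficient. Unless $\mathrm{P}=\mathrm{NP}$, there is a constant $\gamma>0$ such that no polynomial-time algorithm achieves $k^{1+\gamma}$ locations. This holds even if the algorithm is handed an automaton for the target, and the target is a finite language over one letter. On the other hand, every automaton can be turned into an equivalent one with at most $k^3$ locations, in time polynomial in its size and its largest constant. The same method finds the exact minimum with an extra factor $k^k$ in the running time. The lower and upper bounds extend to timed Mealy machines.

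\keywords{Timed Automata \and Active Learning \and Minimization \and Approximation.}
\end{abstract}

\section{Introduction}\label{sec:intro}

Angluin's $L^*$ algorithm~\cite{Angluin87} has two guarantees that are usually mentioned together: it runs in polynomial time, and it returns the smallest automaton for the target language. The second guarantee costs nothing, since a deterministic finite automaton can be minimized in polynomial time by merging equivalent states.

For deterministic one-clock timed automata (DOTAs), merging is not enough. Two automata for the same language may reset the clock in different places, and the number of locations depends on this choice. An automaton that resets may have to remember the lost clock value in its location. An automaton that does not reset may need several copies of a location, with shifted guards. Xu, An and Zhan~\cite{XuAZ22} leave the choice to an SMT solver. Their learner keeps a limit $N$ on the number of locations, and raises it only when no choice of resets fits the observation table. We observe in Proposition~\ref{prop:solver} that the automaton it returns is therefore as small as possible over all choices of resets.

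So the solver does two jobs: it finds resets that work, and it finds the best ones. This paper asks what the second job is worth. \emph{If the solver is replaced by a polynomial-time procedure, how much larger does the automaton have to be?} To separate this question from the difficulty of learning, we give the procedure an automaton $\cA$ for the target. Let $k$ be the least number of locations of a DOTA equivalent to $\cA$. With constants written in unary, we prove the following.
\begin{itemize}
\item There is $\gamma>0$ such that it is NP-hard to approximate $k$ within a factor $|\cA|^{\gamma}$, where $|\cA|$ is the number of locations of $\cA$ (Theorem~\ref{thm:hard}). Hence no polynomial-time learner can guarantee $k^{1+\gamma}$ locations unless $\mathrm{P}=\mathrm{NP}$, even if the teacher reveals the resets of the target.
\item An equivalent DOTA with at most $k^3$ locations can be computed in polynomial time (Theorem~\ref{thm:cubic}). This bound does not depend on $|\cA|$, on the alphabet, or on the constants. It gives approximation ratio $|\cA|^{2/3}$.
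\item An equivalent DOTA with exactly $k$ locations can be computed in time $k^k$ times a polynomial. The decision problem is NP-complete (Theorem~\ref{thm:exact}).
\end{itemize}
The lower bound comes from making the choice of resets evaluate a monotone circuit. The upper bounds come from a pigeonhole argument, which finds at most $k$ residual languages such that every $k$-location automaton has one of them at clock value zero.

Section~\ref{sec:prelim} fixes notation and shows that the learner of~\cite{XuAZ22} minimizes. Section~\ref{sec:lower} gives the lower bound, Section~\ref{sec:upper} the algorithms, and Section~\ref{sec:mealy} the extension to timed Mealy machines. Section~\ref{sec:conclusion} lists what remains open. Full proofs are in the appendices.

\paragraph*{Related work.}
An et al.~\cite{AnCZZZ20} learn DOTAs by either receiving the resets from the teacher or enumerating them, and Waga~\cite{Waga23} learns deterministic timed automata with several clocks. The closest work to ours is by Doveri, Ganty and Srivathsan~\cite{DoveriGS26}. They define a canonical DOTA, which resets whenever the language permits. They prove that it is minimal within a subclass called strict acceptors, and note that it need not be minimal outside that class. Its size is not bounded by any function of $k$ (Example~\ref{ex:sum}). We borrow from them the use of half-integer delays. Minimal forms have also been studied for models that reset on every transition~\cite{AnWZZZ21,BresolinTYVG18}, where our question does not arise. For nondeterministic timed automata, minimizing the number of clocks is undecidable~\cite{Finkel06}. We know of no earlier approximation algorithm or inapproximability result for the number of locations of a DOTA.

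In the untimed setting, the smallest DFA consistent with a sample cannot be approximated within any polynomial unless $\mathrm{P}=\mathrm{NP}$~\cite{PittW93}. There the difficulty comes from unspecified words, whereas our input specifies the whole language. Minimization of deterministic B\"uchi automata~\cite{Schewe10} is a closer analogue.

Our reduction starts from the minimum monotone satisfying assignment problem, see~\cite{DinurS04,ChlamtacMV23}. We need a polynomial gap for circuits with only AND and OR gates. We prove this auxiliary fact to keep the paper self-contained and claim no novelty for it. The proof combines the encoding idea of Umans~\cite{Umans99} with perfect hashing as used by Marx~\cite{Marx13}. The outer loops of our algorithms are the standard ones for hitting sets of bounded size, with the sets generated on demand as in~\cite{ChandrasekaranKMV11}.

\section{Preliminaries}\label{sec:prelim}

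A \emph{timed word} over a finite alphabet $\Sigma$ is a sequence $(\sigma_1,t_1)\cdots(\sigma_n,t_n)$ of letters $\sigma_i\in\Sigma$ and delays $t_i\in\Rp$. The empty word is $\epsilon$.

\begin{definition}[DOTA]
A \emph{DOTA} $\cA=(\Sigma,Q,q_0,F,c,\Delta)$ has a finite set $Q$ of locations, an initial location $q_0$, accepting locations $F\subseteq Q$, a clock $c$, and a finite set $\Delta$ of transitions $(q,\sigma,\phi,b,q')$. The guard $\phi$ is an interval with endpoints in $\NN\cup\{\infty\}$, and $b\in\{\top,\bot\}$ says whether the clock is reset. For each $q$ and $\sigma$, the guards partition $\Rp$.
\end{definition}

Thus DOTAs are complete, as in~\cite{XuAZ22}. A \emph{state} is a pair $(q,x)\in Q\times\Rp$. On input $(\sigma,t)$ the automaton takes the transition whose guard contains $x+t$. It moves to $(q',0)$ if $b=\top$, and to $(q',x+t)$ otherwise. We write $L_\cA(q,x)$ for the set of timed words accepted from $(q,x)$, and $L(\cA)=L_\cA(q_0,0)$. Let $|\cA|=|Q|$, and let $\kappa$ be the largest constant in the guards. Constants are written in unary, so \emph{polynomial} means polynomial in $|\cA|$, $|\Sigma|$ and $\kappa$. The quantity we study is
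\[ \loc(L)=\min\{\,|\cB| : \cB \text{ is a DOTA and } L(\cB)=L\,\}. \]

Let $K$ be a timed language. Its \emph{residual} by a word $\omega$ is $\omega^{-1}K=\{\omega' : \omega\omega'\in K\}$. Its \emph{delay} by $d\ge 0$ is
\[ K^d=(K\cap\{\epsilon\})\cup\{(\sigma,t)\,\omega : t\ge 0,\ (\sigma,t+d)\,\omega\in K\}. \]
Directly from the semantics,
\begin{equation}\label{eq:delay}
L_\cA(q,x)^d=L_\cA(q,x+d).
\end{equation}
So if two words reach the same location with clock values $x\le x'$, the residual of the second is the residual of the first delayed by $x'-x$. This is the alignment test of~\cite{XuAZ22}, applied to all suffixes at once. We call $K$ \emph{steady} if $K^d=K$ for all $d\ge0$. The \emph{unit regions} are the sets $\{j\}$ and $(j,j+1)$ for $j\in\NN$.

\begin{lemma}[Languages of states]\label{lem:basic}
Let $\cA$ and $\cB$ be DOTAs.
\begin{enumerate}
\item[(a)] The language $K=L_\cA(q,x)$ is steady if $x>\kappa$, and also if $K^d=K$ for some $d>0$. If $K$ is steady, then $K=L_\cA(q,\kappa+1)$.
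\item[(b)] Whether $L_\cA(q,x)=L_\cB(p,y)$ depends only on $q$, $p$, the unit regions of $x$ and $y$, and the order of their fractional parts. It can be decided in polynomial time.
\end{enumerate}
\end{lemma}

\begin{example}\label{ex:sum}
For $m\ge1$ let $L_m=\{(a,t)(a,t') : t+t'=m\}$. Four locations suffice, including a sink, if the first transition keeps the clock. The canonical automaton of~\cite{DoveriGS26} resets after $(a,j)$ for each $j\in\{0,\dots,m\}$. These words have different residuals, so it has more than $m$ locations. \demo
\end{example}

We now recall what we need about Algorithm~1 of~\cite{XuAZ22}. Each row of its observation table is a timed word, with a reset variable and a location variable. Constraint $C_1$ gives two rows different locations if an alignment test separates them under the chosen resets. Constraint $C_2$ says that the same location, letter and clock region lead to the same reset and the same next location. Constraint $C_3'$ restricts locations to $\{1,\dots,N\}$. Constraint $C_4$ numbers the rows of a set $S$, whose members are pairwise separated under every choice of resets. The limit $N$ starts at $1$ and is incremented only when $C_1\wedge C_2\wedge C_3'\wedge C_4$ is unsatisfiable. Every correct automaton with $N$ locations supplies a solution, which gives the following.

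\begin{proposition}[The solver minimizes]\label{prop:solver}
Suppose the algorithm of~\cite{XuAZ22} returns $\cH$ for the target language $L$. Then $|\cH|\le|\cB|$ for every DOTA $\cB$ for $L$ whose guards are unions of the regions used in $C_2$. In particular, $|\cH|=\loc(L)$ if $C_2$ uses the unit regions.
\end{proposition}

If $C_2$ instead merges all clock values above the constant $\kappa$ of the target, the comparison is with all automata whose constants are at most $\kappa$. Our lower bound covers both readings.

\section{Hardness of Choosing Resets}\label{sec:lower}

A \emph{monotone circuit} $\cC$ consists of inputs and binary AND and OR gates, which we call its \emph{nodes}. We assume that every node is connected to the output. Let $w(\cC)$ be the least number of true inputs in a satisfying assignment. In this section we build a DOTA whose minimum number of locations determines $w(\cC)$ exactly.

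There are two steps. We first express $w(\cC)$ as the cost of placing resets in a graph, where one pays for arriving at a certain vertex with a certain last reset. We then turn this cost into locations. The second step is the delicate one, since every distinct last reset tends to require its own location, including those that should be free. We run many copies of the graph, with times arranged so that the copies can share locations for the free resets but not for the others.

\subsection{Resets in an event graph}

\begin{definition}[Event graph and checks]\label{def:graph}
The \emph{event graph} $G$ of $\cC$ has as vertices a root, the nodes of $\cC$, and two new vertices $g',g''$ for each OR gate $g$. Let $r$ be the number of vertices. The edges, and certain pairs of vertices called \emph{heavy checks}, are as follows.
\begin{itemize}
\item For the output $o$: the edge $\mathit{root}\to o$, and the check $(\mathit{root},o)$.
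\item For $g=g_1\wedge g_2$: the edges $g\to g_1$ and $g\to g_2$, and the checks $(g,g_1)$ and $(g,g_2)$.
\item For $g=g_1\vee g_2$: the edges $g\to g'\to g''$, $g'\to g_1$ and $g''\to g_2$, and the checks $(g,g'')$, $(g',g_1)$ and $(g'',g_2)$.
\end{itemize}
Each input $y$ also gives a \emph{light check} $(y,y)$. Heavy checks have weight $r$, and light checks have weight $1$.
\end{definition}

The graph is acyclic. We number its vertices $0,\dots,r-1$ in topological order, so the root is $0$ and the output is $1$. Each vertex is the first component of at most two checks, so the total weight is at most $2r^2$.

\begin{definition}[Strategy]
A \emph{strategy} is a set of paths from the root of $G$ that contains the path of length zero. The \emph{last reset} of a path from the root is the final vertex of its longest prefix in the strategy. The strategy \emph{violates} a check $(u,v)$ if some path ending in $v$ has last reset $u$. Its \emph{cost} is the total weight of the checks it violates.
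\end{definition}

A reset at a node amounts to a claim that the node is true. After a reset at an AND gate, the heavy checks demand resets at both arguments. After a reset at an OR gate $g$, they demand a reset at $g'$ or $g''$, and hence at one of the arguments. A reset at an input costs one unit.

\begin{lemma}[Cost of strategies]\label{lem:strategy}
Every strategy has cost at least $w(\cC)$. There is a set $U$ of vertices, containing the root, such that the paths from the root that end in $U$ form a strategy of cost $w(\cC)$.
\end{lemma}

\subsection{Turning checks into locations}

Let $h=\lceil\log_2(8r^3)\rceil$ and $D=2^{5h}$. We assign a \emph{mask} $m_u\in\{0,1\}^{5h}$ to each vertex $u$, such that $m_0$ is all zeros, $m_1$ is all ones, and any two masks differ in at least $h$ positions. The usual greedy construction of codes finds such masks in polynomial time. Indeed, each chosen mask excludes at most $\sum_{i\le h}\binom{5h}{i}\le(5\mathrm{e})^h<16^h$ of the $32^h$ strings, and $r\le 2^h$.

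The copies of $G$ are called \emph{lanes}, and are indexed by $z\in\{0,\dots,D-1\}$. Write $z=\sum_i 2^iz_i$ in binary, and split it along the mask of $u$:
\[ \alpha_u(z)=\sum_i 2^i z_i\, m_u[i], \qquad \beta_u(z)=z-\alpha_u(z). \]
Both values lie in $[0,D)$. Note that $\alpha_0(z)=0$ and $\alpha_1(z)=z$. In the difference $\beta_u(z)-\alpha_v(z)$, the bits on which $m_u$ and $m_v$ disagree cancel. This separates the case $v=u$ from all others.

\begin{lemma}[Offsets]\label{lem:offset}
Let $z$ range over the lanes.
\begin{enumerate}
\item[(a)] The values $\beta_u(z)-\alpha_u(z)$ are pairwise distinct modulo $D$.
\item[(b)] If $v\ne u$, then $\beta_u(z)-\alpha_v(z)$ takes at most $D/(8r^3)$ values.
\end{enumerate}
\end{lemma}

Let $W=4r^2$. Form a list $(u_1,v_1),\dots,(u_P,v_P)$ in which each check occurs $W$ times its weight, so that $P\le 2r^2W$. We call the indices $p\in\{1,\dots,P\}$ \emph{probes}. Let $M=(r+P+2)D$.

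\begin{definition}[Automaton of a circuit]\label{def:automaton}
For each lane $z$, vertex $v$ and probe $p$, introduce locations $(z,v)$ and $[z,p]$ with \emph{times}
\[ \tau(z,v)=vD+\alpha_v(z), \qquad \tau[z,p]=(r+p)D+\alpha_{u_p}(z), \]
and define the \emph{deadline} $\theta(z,p)=(r+P+1)D+\beta_{u_p}(z)$. The locations $(z,0)$ all have time $0$, and are merged into the initial location. There are further locations $f_1,\dots,f_P$, the only accepting location $f$, and a sink. The edges are:
\begin{itemize}
\item $(z,v)\to(z,v')$ with delay $\tau(z,v')-\tau(z,v)$, for each edge $v\to v'$ of $G$;
\item $(z,v_p)\to[z,p]$ with delay $\tau[z,p]-\tau(z,v_p)$;
\item $[z,p]\to f_p$ with delay $\theta(z,p)-\tau[z,p]$;
\item $f_p\to f$ with delay $M+p$.
\end{itemize}
The DOTA $\cA_\cC$ over $\{a\}$ has a transition with guard $[t,t]$ for each edge with delay $t$. All other clock values lead to the sink. Every transition resets the clock.
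\end{definition}

All delays are positive integers. The edges from the initial location have the distinct delays $D+z$. For $v\neq0$, the successors of $(z,v)$ have times in different intervals $[iD,(i+1)D)$. So $\cA_\cC$ is deterministic. Its size and its constants are polynomial in $r$.

Consider any automaton for the same language, after it has read a word that takes $\cA_\cC$ to $[z,p]$. Its location must determine $p$ and the value that its clock will show at the deadline. If the last reset was at $(z,u)$, this value is
\begin{equation}\label{eq:reading}
\theta(z,p)-\tau(z,u)=(r+P+1-u)D+\beta_{u_p}(z)-\alpha_u(z).
\end{equation}
By Lemma~\ref{lem:offset}, each lane needs its own location when $u=u_p$, while a few locations serve all lanes when $u\ne u_p$. Resetting on entry to $[z,p]$ does not help, because $\tau[z,p]$ also uses the mask of $u_p$. This leads to the following estimate.

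\begin{proposition}[Locations count true inputs]\label{prop:count}
For every monotone circuit $\cC$,
\[ DW\cdot w(\cC)\ \le\ \loc(L(\cA_\cC))\ <\ DW\cdot(w(\cC)+1). \]
The upper bound is witnessed by a DOTA whose constants are no larger than those of $\cA_\cC$.
\end{proposition}

\subsection{The lower bound}

It remains to supply circuits with a large gap in $w(\cC)$. The following auxiliary lemma is proved in Appendix~\ref{app:gap}.

\begin{lemma}[Gap for monotone circuits]\label{lem:gap}
Given a 3-CNF formula $\varphi$ with $n$ variables, one can compute in polynomial time a monotone circuit $\cC$ of size $n^{O(1)}$ and an integer $w_0\ge1$, such that $w(\cC)\le w_0$ if $\varphi$ is satisfiable and $w(\cC)\ge nw_0$ otherwise.
\end{lemma}

\begin{theorem}[Inapproximability]\label{thm:hard}
There is a constant $\gamma>0$ such that it is NP-hard, given a DOTA $\cA$ and an integer $k$, to distinguish
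\[ \loc(L(\cA))\le k \qquad\text{from}\qquad \loc(L(\cA))>|\cA|^{\gamma}\cdot k. \]
This holds even if $L(\cA)$ is a finite language over one letter, every transition of $\cA$ resets, and the first case is witnessed by a DOTA whose constants are no larger than those of $\cA$.
\end{theorem}

A teacher for a known DOTA can be simulated in polynomial time, so the bound passes to learning. Call a learner \emph{polynomial-time} if its running time is polynomial in the size of the target automaton and of the largest counterexample.

\begin{corollary}[Lower bound for learning]\label{cor:learning}
Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time learner with membership and equivalence queries returns, for every target $\cA$, an equivalent DOTA with at most $\loc(L(\cA))^{1+\gamma}$ locations. This remains true if the teacher reports the resets of $\cA$. Under the same assumption, no choice of constraint solver makes the algorithm of~\cite{XuAZ22} polynomial-time.
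\end{corollary}

\section{Minimization Algorithms}\label{sec:upper}

Fix a DOTA $\cA$ with largest constant $\kappa$, and let $L=L(\cA)$. We do not decide transition by transition where to reset. Instead we keep a set $X$ of languages, and reset exactly when the current residual belongs to $X$. Between resets, we create a location only when no existing one can be reused. If this creates too many locations, the attempt yields a short list of languages to add to $X$.

\subsection{Restart sets and nodes}

Let $\cI=\{L_\cA(q,j): q\in Q,\ j\in\{0,\dots,\kappa+1\}\}$. By Lemma~\ref{lem:basic}(a), $\cI$ contains $L_\cA(q,x)$ whenever $x$ is an integer or this language is steady.

\begin{definition}[Restart set]
A \emph{restart set} is a set $X\subseteq\cI$ of residuals of $L$ with $L\in X$.
\end{definition}

The locations of the new automaton will be copies of locations of $\cA$, with the clock shifted by an integer.

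\begin{definition}[Node]
A \emph{node} is a triple $\lambda=(q,x,y)$ with $q\in Q$, $x,y\in\frac12\NN$ and $x-y\in\ZZ$. Its \emph{language} is $K_\lambda=L_\cA(q,x)$, and its \emph{time} is $y$. It \emph{covers} a pair $(K,y')$ if $y\le y'$ and $K_\lambda^{\,y'-y}=K$.
\end{definition}

Here $x$ is the clock of $\cA$ and $y$ is the clock of the new automaton. By~\eqref{eq:delay}, a node that covers $(K,y')$ can be reused when the language $K$ is needed at clock value $y'$. All languages are stored as states of $\cA$. By Lemma~\ref{lem:basic}, equality, covering, steadiness and membership in $\cI$ can be tested in polynomial time.

\subsection{Exploration}

The procedure $\Explore$ (Algorithm~\ref{alg:explore}) starts from a subset $Y$ of the restart set. Whenever it creates a node $\lambda=(q,x,y)$, it also creates a \emph{task} $(\lambda,\sigma,t)$ for every $\sigma\in\Sigma$ and $t\in\{0,\frac12,1,\dots,\kappa+1\}$. The task is \emph{due} at time $y+t$, and stands for one transition of the new automaton.

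\begin{algorithm}[!t]
\caption{$\Explore(X,Y,k)$}\label{alg:explore}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{a restart set $X$, a nonempty set $Y\subseteq X$, and a limit $k\ge|Y|$.}
\Output{success with at most $k$ nodes and their links, or failure with a set $Z$.}
for each $K\in Y$, create a \emph{start node} $(q,j,0)$ with $j\in\{0,\dots,\kappa+1\}$ and $L_\cA(q,j)=K$\;
\While{some task is unprocessed}{
  take an unprocessed task $(\lambda,\sigma,t)$ with least due time $y'$, and let $\lambda=(q,x,y)$\;
  $(q',x')\leftarrow$ the state of $\cA$ after reading $(\sigma,t)$ from $(q,x)$; \ $K'\leftarrow L_\cA(q',x')$\;
  \uIf{$K'\in X$}{mark the task as a \emph{restart} at $K'$\;}
  \uElseIf{this step of $\cA$ resets, $K'$ is not steady, and $(x+t\notin\NN$ or $x+t>\kappa)$}{
    \Return failure with $Z=\{K'\}$\;\label{line:forced}}
  \uElseIf{some node $\mu$ covers $(K',y')$}{link the task to $\mu$\;}
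  \Else{
    create $\mu=(q',x',y')$ if $x'-y'\in\ZZ$, and $\mu=(q',y',y')$ otherwise\;\label{line:create}
    link the task to $\mu$\;
    \If{there are more than $k$ nodes}{
      \Return failure with $Z=\{K_\nu : \nu \text{ is not a start node}\}\cap\cI$\;\label{line:overflow}}
  }
}
\Return success\;
\end{algorithm}

The node created in Line~\ref{line:create} always has language $K'$. Indeed, $x'-y'\notin\ZZ$ happens only if $\cA$ resets at a non-integer clock value. Since Line~\ref{line:forced} was not executed, $K'=L_\cA(q',0)$ is then steady, and so equals $L_\cA(q',y')$. A call creates at most $k+1$ nodes, and runs in time polynomial in $k$ and the size of $\cA$.

\begin{example}
Let $\cA$ be any DOTA for the language $L_m$ of Example~\ref{ex:sum}, and let $X=Y=\{L_m\}$ and $k=4$. At time $0$ the procedure adds nodes for $\{(a,m)\}$ and for $\emptyset$. The first covers $(\{(a,m-t)\},t)$ for every $t\le m$. At time $m$ it adds a node for $\{\epsilon\}$. So it succeeds with four nodes, however large $\cA$ is. \demo
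\end{example}

The procedure tries only half-integer delays. By Lemma~\ref{lem:basic}(b), each link is nevertheless valid on a whole unit region, so successful calls can be assembled into an automaton.

\begin{lemma}[Success]\label{lem:success}
Let a restart set $X$ be partitioned into sets $Y_1,\dots,Y_m$, and suppose that every call $\Explore(X,Y_i,k)$ succeeds. Then one can construct in polynomial time a DOTA for $L$ with one location for each node of each call.
\end{lemma}

Failure is informative as well. For a DOTA $\cB$, let
\[ \Zero(\cB)=\{L_\cB(p,0) : p \text{ is a location of } \cB\}. \]
Suppose $\cB$ recognizes $L$ with $k$ locations, and let it follow the steps that created $k+1$ nodes. If it never resets, then two nodes land in the same location, and the earlier one covers the later one. The procedure does not allow this, so $\cB$ resets on one of the steps.

\begin{lemma}[Failure]\label{lem:failure}
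Suppose $\Explore(X,Y,k)$ fails with the set $Z$.
\begin{enumerate}
\item[(a)] We have $|Z|\le k$ and $Z\cap X=\emptyset$, and $X\cup Z$ is a restart set.
\item[(b)] Let $\cB$ be a DOTA for $L$ with $|\cB|\le k$. If $|Y|=1$ or $Y\subseteq\Zero(\cB)$, then $Z\cap\Zero(\cB)\ne\emptyset$.
\end{enumerate}
\end{lemma}

When $|Y|=1$, part (b) does not require the language in $Y$ to belong to $\Zero(\cB)$. So even a language that was added to $X$ needlessly either costs at most $k$ locations or leads to a new member of $\Zero(\cB)$.

\subsection{Main algorithms and correctness}

The approximation algorithm tries $k=1,2,\dots$ in turn. For each $k$, it sets $X=\{L\}$ and runs at most $k$ rounds. A round calls $\Explore(X,\{K\},k)$ for every $K\in X$. If all calls succeed, the algorithm builds the automaton of Lemma~\ref{lem:success} and returns it, or returns $\cA$ if that is smaller. Otherwise it picks one failed call and adds its whole set $Z$ to $X$.

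\begin{theorem}[Cubic approximation]\label{thm:cubic}
Given a DOTA $\cA$, this algorithm returns in polynomial time an equivalent DOTA with at most $\loc(L(\cA))^3$ locations. Its approximation ratio is at most $|\cA|^{2/3}$.
\end{theorem}

The exact algorithm explores from all of $X$ at once, so that nodes are shared. After a failure, it branches over the members of $Z$ and adds only one of them.

\begin{theorem}[Exact minimization]\label{thm:exact}
Given a DOTA $\cA$, an equivalent DOTA with $k=\loc(L(\cA))$ locations can be computed in time $k^k$ times a polynomial. Deciding whether $\loc(L(\cA))$ is at most a given integer is NP-complete.
\end{theorem}

Neither algorithm makes queries, so both can be applied to the output of any learner for DOTAs.

\section{Extension to Timed Mealy Machines}\label{sec:mealy}

A deterministic timed Mealy machine (DTMM)~\cite{XuAZ22} has an output on each transition in place of accepting locations. We consider complete machines, and treat the empty action as an ordinary letter. The \emph{behavior} of a state maps each timed input word to its output word. The residual of a behavior by $\omega$ maps $\omega'$ to the last $|\omega'|$ outputs on $\omega\omega'$. Its delay by $d$ is obtained by adding $d$ to the first delay of the input. Identity~\eqref{eq:delay} holds for behaviors, and the arguments carry over with behaviors in place of languages.

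\begin{theorem}[Timed Mealy machines]\label{thm:mealy}
The inapproximability factor $|\cA|^\gamma$ of Theorem~\ref{thm:hard}, and Theorems~\ref{thm:cubic} and~\ref{thm:exact}, also hold for the minimum number of locations of a complete DTMM.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The constraint solver in~\cite{XuAZ22} minimizes the number of locations. Giving it up costs a polynomial increase in that number unless $\mathrm{P}=\mathrm{NP}$, and never more than a cubic one.

We have not determined the best exponent. It lies between $1+\gamma$ and $3$, and the constant $\gamma$ from our reduction is very small. Our algorithms are polynomial in the value of the largest constant, and we do not treat constants written in binary. We have not implemented them, so their behavior on the benchmarks of~\cite{XuAZ22} remains to be measured.

\begin{thebibliography}{99}

\bibitem{AlurD94}
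Alur, R., Dill, D.L.: A theory of timed automata. Theor. Comput. Sci. \textbf{126}(2), 183--235 (1994)

\bibitem{AnCZZZ20}
An, J., Chen, M., Zhan, B., Zhan, N., Zhang, M.: Learning one-clock timed automata. In: TACAS (2020). arXiv:1910.10680

\bibitem{AnWZZZ21}
An, J., Wang, L., Zhan, B., Zhan, N., Zhang, M.: Learning real-time automata. Sci. China Inf. Sci. \textbf{64}(9) (2021)

\bibitem{Angluin87}
Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. \textbf{75}(2), 87--106 (1987)

\bibitem{BresolinTYVG18}
Bresolin, D., Tvardovskii, A., Yevtushenko, N., Villa, T., Gromov, M.: Minimizing deterministic timed finite state machines. IFAC-PapersOnLine \textbf{51}(7), 486--492 (2018)

\bibitem{ChandrasekaranKMV11}
Chandrasekaran, K., Karp, R., Moreno-Centeno, E., Vempala, S.: Algorithms for implicit hitting set problems. In: SODA (2011)

\bibitem{ChlamtacMV23}
Chlamt\'a\v{c}, E., Makarychev, Y., Vakilian, A.: Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213 (2023)

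\bibitem{DinurS04}
Dinur, I., Safra, S.: On the hardness of approximating label-cover. Inf. Process. Lett. \textbf{89}(5), 247--254 (2004)

\bibitem{DoveriGS26}
Doveri, K., Ganty, P., Srivathsan, B.: A Myhill-Nerode characterization and active learning for one-clock timed automata. arXiv:2601.15104 (2026)

\bibitem{Finkel06}
Finkel, O.: Undecidable problems about timed automata. In: FORMATS (2006). arXiv:0712.1363

\bibitem{Marx13}
Marx, D.: Completely inapproximable monotone and antimonotone parameterized problems. J. Comput. Syst. Sci. \textbf{79}(1), 144--151 (2013)

\bibitem{PittW93}
Pitt, L., Warmuth, M.K.: The minimum consistent DFA problem cannot be approximated within any polynomial. J. ACM \textbf{40}(1), 95--142 (1993)

\bibitem{Schewe10}
Schewe, S.: Beyond hyper-minimisation: minimising DBAs and DPAs is NP-complete. In: FSTTCS (2010)

\bibitem{Umans99}
Umans, C.: Hardness of approximating $\Sigma_2^p$ minimization problems. In: FOCS (1999)

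\bibitem{Waga23}
Waga, M.: Active learning of deterministic timed automata with Myhill-Nerode style characterization. In: CAV (2023). arXiv:2305.17742

\bibitem{XuAZ22}
Xu, R., An, J., Zhan, B.: Active learning of one-clock timed automata using constraint solving. In: ATVA (2022). arXiv:2208.00412

\end{thebibliography}

\newpage
\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[of Lemma~\ref{lem:basic}]
(a) No guard separates two values above $\kappa$, so $L_\cA(q,x)$ is the same for all $x>\kappa$. By~\eqref{eq:delay}, this common language is steady. If $K^d=K$ with $d>0$, then $K=K^{jd}=L_\cA(q,x+jd)$ for all $j\in\NN$. Taking $j$ large shows that $K$ is this common language, which is $L_\cA(q,\kappa+1)$.

(b) Consider the product of $\cA$ and $\cB$, which has two clocks. The two languages differ iff, from $((q,p),(x,y))$, the product can reach a pair of locations of which exactly one is accepting. Reachability of locations depends only on the region of the starting state, and can be read off the region graph~\cite{AlurD94}. The listed data determine the region. With two clocks and unary constants, the region graph has polynomial size. \qed
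\end{proof}

\begin{proof}[of Proposition~\ref{prop:solver}]
Suppose that $N=|\cB|$ at some point of the run. Assign to each row the location that it reaches in $\cB$ and the reset of its last transition. Rows that reach the same location pass every alignment test under the resets of $\cB$, by~\eqref{eq:delay}. So $C_1$ holds. Constraint $C_2$ holds because $\cB$ is deterministic and its guards are unions of regions. The rows of $S$ are separated under every choice of resets, including that of $\cB$, so they reach distinct locations. We can thus number the locations of $\cB$ so that $C_3'$ and $C_4$ hold. Hence $N$ is never incremented beyond $|\cB|$. Every hypothesis has at most $N$ locations, and the returned one recognizes $L$. \qed
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}[of Lemma~\ref{lem:strategy}]
A strategy that violates a heavy check has cost at least $r\ge w(\cC)$. So suppose that no heavy check is violated. Call a vertex \emph{used} if some path in the strategy ends there. The root is used.

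Let $u$ be used, and let $(u,v)$ be a heavy check such that $u\to v$ is an edge. Take a path in the strategy that ends in $u$, and extend it to $v$. The extension is in the strategy, since otherwise its last reset would be $u$. So $v$ is used. In particular, the output is used, and so are both arguments of a used AND gate.

If an OR gate $g$ is used, extend a path in the strategy from $g$ to $g'$ and then to $g''$. Because of the check $(g,g'')$, one of these two extensions is in the strategy. So $g'$ or $g''$ is used, and hence $g_1$ or $g_2$ is used. Now set exactly the used inputs to true. By induction over the circuit, every used node is true, including the output. Thus at least $w(\cC)$ inputs are used, and the light check of each of them is violated.

For the second claim, fix a satisfying assignment with $w(\cC)$ true inputs. Let $U$ consist of the root, the true nodes, each $g'$ for which $g_1$ is true, and each $g''$ for which $g_2$ is true. The last reset of a path is now its last vertex in $U$. So only checks $(u,v)$ with $u\in U$ can be violated. If such a check is heavy and $v$ is a node of $\cC$, then $v\in U$, and the last reset of any path to $v$ is $v\ne u$. If it is $(g,g'')$, then every path to $g''$ ends with $g,g',g''$, and one of $g',g''$ lies in $U$. So only the light checks of the true inputs are violated. \qed
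\end{proof}

\begin{proof}[of Lemma~\ref{lem:offset}]
We have
\[ \beta_u(z)-\alpha_v(z)=\sum_{i<5h}2^iz_i\,(1-m_u[i]-m_v[i]). \]
For $v=u$, every factor $1-2m_u[i]$ is $\pm1$. If $i$ is the lowest bit on which $z$ and $z'$ differ, their values differ by $2^i$ modulo $2^{i+1}$. Since $2^{i+1}$ divides $D$, this proves (a). For $v\neq u$, the factor vanishes in at least $h$ positions. So there are at most $D/2^h\le D/(8r^3)$ values. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:count}]
\emph{Lower bound.} Let $\cB$ be any DOTA for $L(\cA_\cC)$, and fix a lane $z$. Each path from the root of $G$ has a copy in lane $z$, and this copy spells a timed word. Define a strategy by including the path of length zero, and every path such that $\cB$ resets on the last letter of its word. Call $(z,p)$ \emph{bad} if this strategy violates $(u_p,v_p)$. By Lemma~\ref{lem:strategy}, each lane has at least $W\cdot w(\cC)$ bad pairs. We assign distinct locations of $\cB$ to the bad pairs of all lanes.

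Given a bad pair $(z,p)$, take a path to $v_p$ with last reset $u_p$. Extend its copy in lane $z$ by the edge to $[z,p]$, and let $(q,x)$ be the state of $\cB$ after the resulting word. The only way to acceptance from $[z,p]$ is through $f_p$, so
\[ L_\cB(q,x)=\{(a,t)(a,M+p)\},\qquad\text{where } t=\theta(z,p)-\tau[z,p]. \]
If $\cB$ resets on the last letter, then $x+t=\theta(z,p)-\tau[z,p]$. Otherwise $x+t=\theta(z,p)-\tau(z,u_p)$. In both cases,
\begin{equation}\label{eq:mod}
x+t\equiv\beta_{u_p}(z)-\alpha_{u_p}(z)\pmod D.
\end{equation}
Suppose a bad pair $(z',p')$ gives the same location $q$, with values $x'$ and $t'$, and say $x\le x'$. By~\eqref{eq:delay}, delaying $\{(a,t)(a,M+p)\}$ by $x'-x$ gives $\{(a,t')(a,M+p')\}$. Hence $p=p'$ and $x+t=x'+t'$. By~\eqref{eq:mod} and Lemma~\ref{lem:offset}(a), $z=z'$. Therefore $|\cB|\ge DW\cdot w(\cC)$.

\emph{Upper bound.} Take the set $U$ from Lemma~\ref{lem:strategy}. We build a DOTA $\cB$ with a location $(z,v,u)$ whenever some path from the root to $v$ has $u$ as its last vertex in $U$. The locations $(z,0,0)$ are merged into the initial location. On entry to $(z,v,u)$, the clock will show $\tau(z,v)-\tau(z,u)$. The transitions are as follows.
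\begin{itemize}
\item For each edge $v\to v'$, the location $(z,v,u)$ has a transition with guard $c=\tau(z,v')-\tau(z,u)$. If $v'\in U$, it resets and enters $(z,v',v')$. Otherwise it keeps the clock and enters $(z,v',u)$.
\item For each probe $p$ with $v_p=v$, the location $(z,v,u)$ has a transition with guard $c=\tau[z,p]-\tau(z,u)$. It keeps the clock and enters a location $\langle p,\rho\rangle$, where $\rho=\theta(z,p)-\tau(z,u)$.
\item The location $\langle p,\rho\rangle$ has a resetting transition to $f_p$ with guard $c=\rho$. The location $f_p$ has a transition to the accepting location $f$ with guard $c=M+p$.
\end{itemize}
Everything else leads to a sink. By induction on the word read, the delays that avoid the sink are the same in $\cB$ as in $\cA_\cC$, and the two automata reach $f$ on the same words. No constant of $\cB$ exceeds $M+P$, which occurs in $\cA_\cC$.

We count the locations $\langle p,\rho\rangle$ by the vertex $u$ that produces them. The case $u=u_p$ occurs only if the check of $p$ is violated. There are $W\cdot w(\cC)$ such probes, and they give at most $DW\cdot w(\cC)$ locations. By~\eqref{eq:reading} and Lemma~\ref{lem:offset}(b), the case $u\ne u_p$ gives at most
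\[ P\cdot r\cdot\frac{D}{8r^3}\le\frac{DW}{4} \]
locations. There are at most $Dr^2=DW/4$ locations $(z,v,u)$. The remaining $P+2\le 2r^2W+2$ locations also number at most $DW/4$, since $D\ge(8r^3)^5$. Hence $|\cB|<DW\cdot(w(\cC)+1)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Let $\varphi$ be a 3-CNF formula with $n\ge5$ variables. Take $\cC$ and $w_0$ from Lemma~\ref{lem:gap}, and put $\cA=\cA_\cC$ and $k=2DWw_0$. There is an absolute constant $e$ with $|\cA|\le n^e$. Let $\gamma=1/(2e)$. If $\varphi$ is satisfiable, Proposition~\ref{prop:count} gives $\loc(L(\cA))<DW(w_0+1)\le k$. Otherwise it gives
\[ \loc(L(\cA))\ \ge\ DWnw_0\ =\ \frac n2\,k\ >\ \sqrt n\,k\ \ge\ |\cA|^\gamma k. \]
The additional properties follow from Definition~\ref{def:automaton} and Proposition~\ref{prop:count}. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:learning}]
Given an instance $(\cA,k)$ of Theorem~\ref{thm:hard}, run the learner with target $\cA$. Membership queries and requests for resets are answered by running $\cA$. An equivalence query is answered using the region graph of the product of $\cA$ and the hypothesis. If the two differ, this graph has a path of polynomial length that witnesses the difference. Solving the difference constraints along the path gives a counterexample of polynomial size. So the whole simulation takes polynomial time.

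If $\loc(L(\cA))\le k$, the output has at most $\loc(L(\cA))^{1+\gamma}\le|\cA|^\gamma k$ locations. In the other case, every correct output has more. So the size of the output decides the instance. The same holds for the algorithm of~\cite{XuAZ22}. In the first case it returns at most $k$ locations under either reading of the regions, by Proposition~\ref{prop:solver} and the last clause of Theorem~\ref{thm:hard}. \qed
\end{proof}

\section{Proofs for Sections~\ref{sec:upper} and~\ref{sec:mealy}}

\begin{proof}[of Lemma~\ref{lem:success}]
We build a DOTA $\cH$ on the disjoint union of the node sets. Every language in $X$ has exactly one start node, and that of $L$ is the initial location. A node $\lambda=(q,x,y)$ is accepting iff $q$ is.

Each task $(\lambda,\sigma,t)$ gives a $\sigma$-transition from $\lambda$. Its guard is the unit region of $y+t$, together with all larger values if $t=\kappa+1$. If the task is a restart at $K'$, the transition resets and enters the start node of $K'$. If the task is linked to $\mu$, the transition keeps the clock and enters $\mu$.

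Call a clock value \emph{admissible} for $\lambda$ if it lies in the unit region of $y$ or above it. For each letter, the guards just defined partition the admissible values. We add self-loops on the remaining values to make $\cH$ complete. For admissible $\bar y$, put
\[ E(\lambda,\bar y)=L_\cA(q,\bar y+x-y). \]
The clock value on the right is nonnegative, since it lies in the unit region of $x$ or above it. We claim that $L_\cH(\lambda,\bar y)=E(\lambda,\bar y)$ for all nodes $\lambda$ and admissible $\bar y$. At the initial state this gives $L(\cH)=L$.

The two sides agree on $\epsilon$. Delays preserve admissibility, and $E(\lambda,\bar y)^d=E(\lambda,\bar y+d)$. By induction on the length of words, it therefore suffices to prove the following.
\begin{quote}
If $\bar y$ is admissible for $\lambda$, and $\cH$ moves from $(\lambda,\bar y)$ to $(\mu,\bar y')$ on $(\sigma,0)$, then $\bar y'$ is admissible for $\mu$, and $E(\mu,\bar y')=(\sigma,0)^{-1}E(\lambda,\bar y)$.
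\end{quote}
Let the transition come from the task $(\lambda,\sigma,t)$, with $y',q',x',K'$ as in Algorithm~\ref{alg:explore}. Write $\mu=(q_1,x_1,y_1)$. For a restart we have $\bar y'=y_1=0$. Otherwise $\bar y'=\bar y$ lies in or above the unit region of $y'$, and $y_1\le y'$. So $\bar y'$ is admissible.

Put $\bar x=\bar y+x-y$. Either $\bar x$ and $x+t$ lie in the same unit region, or both exceed $\kappa$. So $\cA$ takes the same transition at both values. Hence
\[ (\sigma,0)^{-1}E(\lambda,\bar y)=L_\cA(q',\bar x'), \]
where $\bar x'=x'=0$ if that transition resets, and $\bar x'=\bar x$ and $x'=x+t$ if it does not. There are two cases.

\emph{Case 1: $\bar y$ lies in the unit region of $y'$.} For a restart, let $s=\bar s=x_1$, which is an integer. Otherwise let $s=y'+x_1-y_1$ and $\bar s=\bar y+x_1-y_1$. The way the task was processed gives $L_\cA(q',x')=L_\cA(q_1,s)$, and we need $L_\cA(q',\bar x')=L_\cA(q_1,\bar s)$. Compare the pairs $(x',s)$ and $(\bar x',\bar s)$. Each coordinate is either the same integer in both, or changes from $y'+j$ to $\bar y+j$ for some $j\in\ZZ$. This preserves the unit regions and the order of the fractional parts. So Lemma~\ref{lem:basic}(b) applies.

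\emph{Case 2: $t=\kappa+1$, and $\bar y$ lies above the unit region of $y'$.} Then $\bar x>x+t>\kappa$, so $L_\cA(q',\bar x')=K'$. For a restart we have $E(\mu,0)=K'$, as required. Otherwise $K'$ is steady. If $\cA$ keeps the clock, this is because $x'>\kappa$. If $\cA$ resets, it is because Line~\ref{line:forced} was not executed. Hence $E(\mu,\bar y)=E(\mu,y')^{\bar y-y'}=(K')^{\bar y-y'}=K'$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:failure}]
(a) Each language $K'$ equals $(\sigma,t)^{-1}K_\lambda$. By induction, all languages that occur are residuals of $L$. In Line~\ref{line:forced}, the language $K'=L_\cA(q',0)$ lies in $\cI\setminus X$. In Line~\ref{line:overflow} there are $k+1$ nodes, at least one of them is a start node, and the nodes other than start nodes have languages outside $X$. This proves (a).

(b) Suppose first that the call fails in Line~\ref{line:forced}, on the task $(\lambda,\sigma,t)$. Since $K_\lambda$ is a residual of $L$, it equals $L_\cB(p,s)$ for some state $(p,s)$ of $\cB$. Since $x+t\notin\NN$ or $x+t>\kappa$, the automaton $\cA$ takes the same resetting transition on $(\sigma,t+\eta)$ for all small $\eta>0$. So $(\sigma,t+\eta)^{-1}K_\lambda=K'$ for all these $\eta$. Choose two of them, $\eta_1<\eta_2$, for which $\cB$ takes the same transition from $(p,s)$, say to $p'$. If this transition kept the clock, we would have
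\[ K'=L_\cB(p',s+t+\eta_1)=L_\cB(p',s+t+\eta_2). \]
Then $K'$ would be steady by Lemma~\ref{lem:basic}(a), which it is not. So the transition resets, and $K'=L_\cB(p',0)\in\Zero(\cB)$.

Now suppose that the call fails in Line~\ref{line:overflow}. Tasks are processed in order of due time, and the tasks of a node are due no earlier than its time. So nodes are created in nondecreasing order of time. Moreover, no node covers the language and time of a node created after it. For two start nodes, this holds because their languages differ. In all other cases it was tested before the later node was created.

There is a clock value $s$ such that every start node has the language of some state $(p,s)$ of $\cB$. If $Y\subseteq\Zero(\cB)$, take $s=0$. If $|Y|=1$, use the fact that the member of $Y$ is a residual of $L$.

Assume for a contradiction that no node, other than possibly a start node, has its language in $\Zero(\cB)$. We claim that each node of time $y$ then has the language of some state $(p,s+y)$ of $\cB$. This holds for the start nodes. If $\mu$ was created by the task $(\lambda,\sigma,t)$, run $\cB$ on $(\sigma,t)$ from the state assigned to $\lambda$. The resulting state has language $K_\mu$. The step does not reset, since $K_\mu\notin\Zero(\cB)$, and the claim follows.

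There are $k+1>|\cB|$ nodes, so two of them are assigned the same location $p$. By~\eqref{eq:delay}, the earlier one covers the language and time of the later one. This is a contradiction.

So some node $\mu=(q,x,y)$ that is not a start node has $K_\mu=L_\cB(p,0)$ for some $p$. It remains to show that $K_\mu\in\cI$. This is clear if $x$ is an integer. Otherwise $x+\frac14$ lies in the unit region of $x$, and Lemma~\ref{lem:basic}(b) gives $L_\cA(q,x+\frac14)=L_\cB(p,0)=K_\mu$. By Lemma~\ref{lem:basic}(a), $K_\mu$ is steady and belongs to $\cI$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:cubic}]
By Lemma~\ref{lem:failure}(a), $X$ is always a restart set, and during round $i\le k$ it has at most $1+(i-1)k\le k^2$ members. If all calls of a round succeed, Lemma~\ref{lem:success} therefore gives a DOTA for $L$ with at most $k\cdot|X|\le k^3$ locations.

Suppose the algorithm reaches $k=\loc(L)$, and let $\cB$ be a DOTA for $L$ with $k$ locations. By Lemma~\ref{lem:failure}, each failed round adds to $X$ a member of $\Zero(\cB)$ that was not there before. The set $\Zero(\cB)$ has at most $k$ members, and one of them, $L$, is in $X$ from the start. So at most $k-1$ rounds fail, and some round succeeds.

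Thus the algorithm stops at some $k\le\loc(L)\le|\cA|$, after polynomially many calls. The number of locations of its output is at most
\[ \min\{|\cA|,\loc(L)^3\}\ \le\ |\cA|^{2/3}\cdot\loc(L), \]
which gives the stated ratio. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exact}]
For a given $k\ge1$, we search recursively, starting from $X=\{L\}$. Call $\Explore(X,X,k)$. If it succeeds, Lemma~\ref{lem:success} with one part gives a DOTA for $L$ with at most $k$ locations. If it fails with $Z$ and $|X|<k$, recurse on $X\cup\{K\}$ for each $K\in Z$. If it fails and $|X|=k$, abandon the branch. The search makes at most $\sum_{i<k}k^i\le k^k$ calls.

Suppose some DOTA $\cB$ for $L$ has at most $k$ locations. Initially $X\subseteq\Zero(\cB)$. Whenever the call fails for such an $X$, Lemma~\ref{lem:failure} gives a language $K\in Z$ in $\Zero(\cB)\setminus X$. Then $|X|<k$, so the search recurses on $X\cup\{K\}\subseteq\Zero(\cB)$. This can happen only finitely often, so some call succeeds.

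Trying $k=1,2,\dots$ in turn gives the first claim. For membership in NP, accept if $k\ge|\cA|$, and otherwise guess one branch of the search. NP-hardness follows from Theorem~\ref{thm:hard}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mealy}]
Two states have different behaviors iff the product can reach and take a pair of transitions with different outputs. This again depends only on the region, so Lemma~\ref{lem:basic} holds for behaviors.

The proofs of Lemma~\ref{lem:failure} and of the algorithmic claims in Theorems~\ref{thm:cubic} and~\ref{thm:exact} do not mention acceptance, and apply as written. In Lemma~\ref{lem:success}, give the transition for a task the output of the step of $\cA$ computed for that task. The proof shows that $\cA$ takes this same transition at every clock value corresponding to the guard. So the first outputs agree, and the induction goes through.

For the lower bound, let $\cA_\cC$ output $1$ on the transitions into $f$ and $0$ elsewhere. Do the same for the small automaton in Proposition~\ref{prop:count}. The two machines are equivalent. Given any equivalent DTMM $\cB$, let $L_\cB(q,x)$ be the set of nonempty words whose last output from $(q,x)$ is $1$. These sets satisfy~\eqref{eq:delay}, and the lower bound in Proposition~\ref{prop:count} is proved as before. \qed
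\end{proof}

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

We may assume that $\varphi$ has no repeated clauses, so its size is polynomial in $n$. Identify a string $x\in\{0,1\}^i$, where $i\le n$, with the integer $\sum_{j\le i}x_j2^{j-1}$. Two different strings of the same length are congruent modulo fewer than $n$ primes, because their difference is nonzero and less than $2^n$ in absolute value.

\paragraph{Inputs.}
Let $\ell=2n^2$, $m=n\ell$ and $w_0=nm$. The circuit has an input $y_{p,j}$ for each of the first $m$ primes $p$ and each residue $j$ modulo $p$. There are at least $m^2/2\ge nw_0$ inputs. For a string $x$, let $\Gamma(x)$ be the set of the $m$ inputs $y_{p,\,x\bmod p}$.

Let $T$ be the set of true inputs. Call $x$ \emph{supported} if $\Gamma(x')\subseteq T$ for every nonempty prefix $x'$ of $x$. If $\ell$ strings of the same length are supported, then
\[ |T|\ \ge\ \ell m-n\binom{\ell}{2}\ \ge\ \frac{\ell m}{2}\ =\ nw_0. \]
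So when $|T|<nw_0$, there are fewer than $\ell$ supported strings of each length. The circuit will list them in a hash table, one length at a time.

\paragraph{The circuit.}
For $x\in\{0,1\}^i$, let $\langle x\rangle=(1,x_1,\neg x_1,\dots,x_i,\neg x_i)$. By De Morgan's laws, a Boolean circuit on $x$ can be converted into a monotone circuit on $\langle x\rangle$ of at most twice the size. We can therefore build the following monotone circuits of polynomial size, allowing constants for now.
\begin{itemize}
\item $\mathsf{Sup}_i(V,T)$, such that $\mathsf{Sup}_i(\langle x\rangle,T)=1$ iff $\Gamma(x)\subseteq T$. It computes $\bigwedge_p\bigvee_j(y_{p,j}\wedge[x\equiv j \bmod p])$.
\item $\mathsf{Sat}(V)$, such that $\mathsf{Sat}(\langle x\rangle)=\varphi(x)$ and $\mathsf{Sat}(\mathbf 0)=0$. The second property is obtained by a conjunction with the first coordinate.
\item $\mathsf{ext}_0(V)$ and $\mathsf{ext}_1(V)$, which append $(0,v)$ and $(v,0)$ to $V$ respectively, where $v$ is the first coordinate of $V$. Thus $\mathsf{ext}_b(\langle x\rangle)=\langle xb\rangle$ and $\mathsf{ext}_b(\mathbf 0)=\mathbf 0$.
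\end{itemize}
For each of the first $2n^2\ell^2$ primes $\pi$, the circuit computes vectors $V^\pi_{i,j}$ of length $2i+1$, where $0\le i\le n$ and $j$ is a residue modulo $\pi$. Let $V^\pi_{0,0}=(1)$, and $V^\pi_{0,j}=(0)$ for $j\ne0$. For $i\ge1$, define coordinatewise
\[
\hat V^\pi_{i,j}=\mathsf{ext}_0(V^\pi_{i-1,j})\vee\mathsf{ext}_1(V^\pi_{i-1,\,j-2^{i-1}}),
\qquad
V^\pi_{i,j}=\hat V^\pi_{i,j}\wedge\mathsf{Sup}_i(\hat V^\pi_{i,j},T).
\]
The output is
\[ \cC\ =\ \Big(\bigwedge_{\pi}\bigvee_j\mathsf{Sat}(V^\pi_{n,j})\Big)\ \vee\ \bigwedge_{p,j}y_{p,j}. \]
This circuit can be constructed in polynomial time.

\paragraph{Satisfiable formulas.}
By monotonicity and induction on $i$, every supported $x\in\{0,1\}^i$ satisfies $V^\pi_{i,\,x\bmod\pi}\ge\langle x\rangle$ coordinatewise, for every $\pi$. Suppose $x$ satisfies $\varphi$, and let $T$ be the union of the sets $\Gamma(x')$ over its nonempty prefixes $x'$. Then $x$ is supported, $|T|\le w_0$, and the output is $1$. So $w(\cC)\le w_0$.

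\paragraph{Unsatisfiable formulas.}
Let $|T|<nw_0$, so that the second disjunct of $\cC$ is false. Call the one-bit extensions of supported strings \emph{candidates}. There are at most $2\ell$ candidates of each length from $1$ to $n$, and hence fewer than $2n\ell^2$ pairs of candidates of equal length. Each pair is congruent modulo fewer than $n$ primes. So one of our primes $\pi$ gives distinct residues to any two candidates of equal length.

For this $\pi$, the following holds by induction on $i$. The vector $\hat V^\pi_{i,j}$ equals $\langle x\rangle$ if a candidate $x$ of length $i$ has residue $j$, and equals $\mathbf 0$ otherwise. The vector $V^\pi_{i,j}$ equals $\langle x\rangle$ if this candidate exists and is supported, and equals $\mathbf 0$ otherwise. So the output is $1$ only if some supported string of length $n$ satisfies $\varphi$. For unsatisfiable $\varphi$, this gives $w(\cC)\ge nw_0$.

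Finally, the last argument shows that the output is $0$ for $T=\emptyset$, whatever $\varphi$ is. The output is $1$ when all inputs are true. So $\cC$ is not constant, and we can remove the constants and the nodes not connected to the output without changing $w(\cC)$. \qed

\end{document}
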